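\documentclass[notitlepage,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Ro}{\Rev^{\mathrm{open}}}
\newcommand{\Rs}{\Rev^{\mathrm{sealed}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Mechanism Design with Public Moves:\\ An Approximate Revelation Principle for Independent Private Values}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direct mechanism needs sealed reports. We study \emph{open} mechanisms, in which all moves are sequential and public and agents may randomize. Types are finite and independent, values are private and lie in $[0,1]$, and transfers are quasi-linear and unrestricted. Even with two agents, no finite number of moves need attain the optimal open revenue. We prove that polynomially many moves suffice up to any given error. With $N$ types in total, every equilibrium of a finite open mechanism, however long, can be replaced by an \emph{exact} perfect Bayesian equilibrium of an open mechanism with $O(N^{23}/\varepsilon^{6})$ moves, in which no type is worse off and revenue falls by at most $\varepsilon$. Hence the optimal open revenue can be computed to any accuracy by iterating a canonical operator defined on primitives. We also show that the number of moves must in general grow polynomially in $N/\varepsilon$.
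\end{abstract}

\section{Introduction}\label{sec:intro}

The traditional revelation principle rests on an assumption that is seldom stated: the designer can collect each report without showing it to the other agents. The direct mechanism in \cite{myerson}, for example, is a sealed-bid auction.

Many institutions have no sealed envelopes. In an open-outcry auction, a roll-call vote, or a sale on an unencrypted public ledger, whoever moves has seen all earlier moves. We call such a mechanism \emph{open}. Xiong \cite{xiong} asks whether the rules for disclosing earlier bids affect what a designer can achieve. He proves that, under perfect Bayesian equilibrium, sequential moves never improve on a direct mechanism. A designer who cannot hide moves, however, cannot use a direct mechanism. Her question is:
\begin{equation}
\left(\begin{array}{c}
\text{which open mechanisms need to be considered,}\\
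\text{and can the best that they achieve be found from the primitives?}
\end{array}\right)\label{question}
\end{equation}

A dominant-strategy direct mechanism can be run openly, by asking the agents in turn. This answers (\ref{question}) for independent one-dimensional types with linear private values, where Bayesian and dominant-strategy mechanisms are payoff equivalent \cite{ggkms}. With richer types that equivalence fails \cite{ggkms,yao}, and open mechanisms form a class of their own. They can earn more than every dominant-strategy mechanism \cite{hpz}, and they can earn less than sealed bids (Theorem \ref{theo:limits}).

The difficulty is randomization. With pure strategies, as in \cite{xiong}, each informative move eliminates a type, so the number of such moves is bounded. An agent who randomizes can release her information in arbitrarily small pieces, and the designer may want to interleave the pieces of different agents. We show that this can be profitable without end.

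We answer (\ref{question}) for any number of agents and any finite set of outcomes. We assume finitely many independent types, private values in $[0,1]$, and unrestricted quasi-linear transfers. The designer may use public lotteries and selects the equilibrium. Let $N$ be the sum of the agents' numbers of types.

First, every equilibrium of a finite open mechanism can be replaced by an exact perfect Bayesian equilibrium of an open mechanism with $O(N^{23}/\varepsilon^6)$ moves and at most $2N+1$ actions per move. No type is worse off, and revenue falls by at most $\varepsilon$ (Theorem \ref{theo:main}). The bound does not depend on the original mechanism, the prior, or the number of outcomes. As a result, polynomially many iterations of a canonical operator determine the optimal open revenue to within $\varepsilon$, and this revenue is computable (Theorem \ref{theo:revenue}). If distinct types differ by at least $\beta$ in their willingness to pay for some outcome over another, then a length polynomial in $N/(\varepsilon\beta)$ also preserves an implemented social choice function with probability $1-\varepsilon$ (Theorem \ref{theo:scf}).

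Second, the form of this result cannot be improved, even with two agents. The error cannot be removed, and the length must sometimes be of order $(N/\varepsilon)^{1/5}$ (Theorem \ref{theo:limits}).

Our description of equilibria by martingales of beliefs and payoffs comes from the theory of long cheap talk \cite{ah86,ah03,amitai}, which gives no bound on length. Gradual revelation with one-dimensional types is studied in \cite{celik,mt}. For conversations to which the agents commit, \cite{plssz} show that with binary types and actions the optimum is reached either in six rounds or only in the limit. The closest general bound that we know is for two-party information complexity, where there are no incentives: $(M/\varepsilon)^{O(M)}$ rounds suffice when there are $M$ input pairs \cite{bs}. We know of no earlier bound for open mechanisms.

The proof has two steps. The first shortens the mechanism by smoothing a value function, a device familiar from error estimates for Bellman equations \cite{krylov}. The second restores exact equilibrium. It borrows from \cite{bh,hkm} the idea of reassigning types while keeping the distribution of an agent's behavior fixed; see \cite{dw,cfps} for versions that preserve revenue. Those constructions use sealed reports. Here the agents must carry out the reassignment themselves, in public, at prices that depend only on observed moves.

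Section \ref{sec:summary} outlines the argument and Section \ref{sec:model} gives the model. Section \ref{sec:simplified} translates mechanisms into an operator, and Section \ref{sec:tools} states the two steps. Section \ref{sec:principle} contains the revelation principle, Section \ref{sec:limits} its limits, and Section \ref{sec:conclusion} concludes.

\section{The revelation principle in outline}\label{sec:summary}

In \cite{xiong}, a history is summarized by the set of type profiles that reach it, and a move partitions this set. We summarize a history by a \emph{state}: the public belief, a bound on the continuation payoff of each type, and the expected surplus. A move splits a state into an average of states. A move of agent $i$ may change the belief about $i$ and the payoffs of the others. It may not change her own payoffs, because she must be willing to randomize. This only restates the design problem, since the number of splits is unbounded.

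To bound that number, charge the designer a small fee per move, and let her stop anywhere at a penalty that measures the failure of incentives. In the directions of the moves, her value function departs from convexity by at most the fee. After smoothing, a small quadratic term makes it convex in those directions. States are bounded, so this term costs little along a mechanism of \emph{any} length. Hence a designer who pays for moves does almost as well as one who does not, and she uses few moves.

The resulting strategies are only nearly optimal. We cannot simply let the agents reoptimize, because a change by one agent changes what the others learn. Instead, we fix each agent's behavior averaged over her types, and reassign her types to plans of action by a linear program. The other agents see no change, and the multipliers of the program become prices that make the new assignment optimal. These prices could badly hurt some types. We prevent this by letting each agent stop the mechanism at the start and buy from a menu. The option is rarely used, but it gives every type her original payoff, and this ties down the prices.

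\section{Model}\label{sec:model}

The agents are $i=1,\dots,n$. Agent $i$ has a finite set of types $\Theta_i$. We treat these sets as disjoint and put $\Theta=\prod_i\Theta_i$ and $N=\sum_i|\Theta_i|$. Types are independent, and type $s$ has probability $\mu_s>0$. The set of outcomes $\mathcal X$ is finite. Type $s$ has a valuation $v_s:\mathcal X\to[0,1]$, and gets $v_s(x)-t$ if the outcome is $x$ and she pays $t\in\mathbb R$.

If $w$ is a vector indexed by all $N$ types, $w^i$ is its restriction to $\Theta_i$. The letter $C$ denotes absolute constants, which may differ between occurrences.

\subsection{Mechanisms}

An \emph{open mechanism} $G$ is a finite tree of histories. Each non-terminal history belongs to an agent or to chance, which moves with given probabilities. Each terminal history $\ell$ specifies an outcome $x(\ell)$ and payments $t_i(\ell)$. Every agent observes every move. The \emph{length} of $G$ is the largest number of moves on a path, counting those of chance.

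\subsection{Strategies and equilibrium}

A strategy profile $S$ gives each type a distribution over actions at each history of her agent. Let $\pi_s(h)$ be the product of the probabilities that type $s$ assigns to her agent's actions along $h$, and let $\rho_0(h)$ be the corresponding product for chance. Define
\[
\rho_i(h)=\sum_{s\in\Theta_i}\mu_s\pi_s(h),\qquad
\rho_{-i}(h)=\prod_{j\in\{0,\dots,n\}\setminus\{i\}}\rho_j(h).
\]
History $h$ has probability $\rho_i(h)\rho_{-i}(h)$. If this is positive, types are independent given $h$, and $s\in\Theta_i$ has posterior probability $p_s(h)=\mu_s\pi_s(h)/\rho_i(h)$.

A \emph{plan} $a$ of agent $i$ selects one action at each of her histories. Put $\chi_a(\ell)=1$ if $a$ selects all of her actions along $\ell$, and $\chi_a(\ell)=0$ otherwise. By Kuhn's theorem \cite{kuhn}, a type's strategies are equivalent to lotteries over plans. Plan $a$ gives type $s\in\Theta_i$ the payoff
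\begin{equation}
u_s(a)=\sum_\ell\chi_a(\ell)\,\rho_{-i}(\ell)\,\bigl[v_s(x(\ell))-t_i(\ell)\bigr].\label{payoff}
\end{equation}
Thus the strategy of another agent $j$ matters to her only through $\rho_j$. The profile $S$ is an \emph{equilibrium} if each type $s$ uses only maximizers of $u_s$. Lemma \ref{lem:pbe} will show that it makes no difference to require perfect Bayesian equilibrium (PBE).

\subsection{Payoff profiles and implementation}

The \emph{payoff profile} of an equilibrium is $(w,\sigma)$, where $w_s$ is the expected payoff of type $s$ and $\sigma=\E\sum_iv_{\theta_i}(x)$ is the expected surplus. Its revenue is
\[
R(w,\sigma)=\sigma-\ip{\mu}{w}.
\]
The equilibrium is \emph{individually rational} if $w\ge0$. It \emph{implements} a social choice function $f:\Theta\to\mathcal X$ if the outcome is $f(\theta)$ with probability one.

A profile is \emph{incentive feasible} if it arises from a Bayesian incentive compatible direct mechanism, possibly randomized. By the traditional revelation principle, every equilibrium profile of an open mechanism is incentive feasible. Two types of one agent can imitate each other, so their payoffs differ by at most $1$. Lump-sum transfers therefore make any such profile \emph{normalized}, meaning $w\in[0,1]^N$.

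Let $\Rev_K$ be the supremum of revenue over individually rational equilibria of open mechanisms of length at most $K$, and let $\Ro=\sup_K\Rev_K$. Let $\Rs$ be the corresponding supremum for direct mechanisms.

\section{Mechanisms and equilibria simplified}\label{sec:simplified}

The three lemmas in this section are proved in Appendix \ref{app:simplified}. To \emph{prune} a mechanism is to delete the histories that have probability zero under $S$.

\begin{lemma}\label{lem:pbe}
For every equilibrium of an open mechanism, the pruned mechanism has a PBE with the same joint distribution of types and terminal histories. All of its beliefs are given by Bayes' rule.
\end{lemma}

\subsection{States and splits}

A \emph{state} is a point $z=(p,w,\sigma)$ of
\[
D=\prod_i\Delta(\Theta_i)\times[-3N,3N]^N\times[0,n].
\]

\begin{define}[split]
A split of $z$ is a finite convex combination $z=\sum_k\lambda_kz_k$ of states, with positive weights. It is of kind $i\ge1$ if every $z_k$ agrees with $z$ in $w^i$ and in $p^j$ for all $j\ne i$. It is of kind $0$ if every $z_k$ agrees with $z$ in $p$.
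\end{define}

A \emph{splitting tree} is a finite tree of states in which the children of each internal node form a split of it, of one of these kinds. The weights define a distribution over its leaves. For a state $z$ and an outcome $x$, put
\begin{align*}
g_0(z,x)&=\Bigl|\sigma-\sum_sp_sv_s(x)\Bigr|,\\
g_i(z,x)&=\max_{s\in\Theta_i}\,[v_s(x)-w_s]-\sum_{s\in\Theta_i}p_s[v_s(x)-w_s]\qquad(i\ge1).
\end{align*}
These numbers are non-negative. The \emph{defect} of a state and the set of \emph{terminal states} are
\begin{equation}
\varphi(z)=\min_{x\in\mathcal X}\sum_{i=0}^ng_i(z,x),\qquad T=\{z\in D:\varphi(z)=0\}.\label{defect}
\end{equation}

\begin{lemma}\label{lem:totree}
Consider an equilibrium of a pruned open mechanism with normalized profile $(w,\sigma)$. Its histories can be labeled by states so that they form a splitting tree with root $(\mu,w,\sigma)$, the belief in each label is the posterior, and all the $g_i$ vanish at each terminal history and its outcome.
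\end{lemma}

\begin{lemma}\label{lem:tomech}
Consider a splitting tree with root $(p,w,\sigma)$ and an outcome attached to each leaf. There is an open mechanism with this tree, these outcomes and payments bounded in absolute value by $3N+1$, and there is a strategy profile, with the following properties when types are drawn independently from $p$.
\begin{enumerate}
\item[(a)] Each node has the probability given by the tree, and its belief is the posterior.
\item[(b)] No plan gives type $s$ more than $w_s$.
\item[(c)] Agent $i$'s ex ante payoff is $\ip{p^i}{w^i}-\E g_i$, and the expected surplus is within $\E g_0$ of $\sigma$. The expectations are over the leaves.
\end{enumerate}
\end{lemma}

\subsection{The canonical operator}

For $Z\subset D$, let $\gamma(Z)$ be the set of states that have a split, of some kind, into states of $Z$. Then $Z\subset\gamma(Z)$. The polytope $D$ has dimension at most $2N$, so by Carath\'eodory's theorem it suffices to use splits into at most $2N+1$ states. In particular, each iterate $\gamma^K(T)$ is compact.

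\begin{prop}\label{prop:operator}
A normalized profile $(w,\sigma)$ arises in an equilibrium of an open mechanism of length at most $K$ if and only if $(\mu,w,\sigma)\in\gamma^K(T)$. In that case $2N+1$ actions per history suffice.
\end{prop}

\noindent\textbf{Proof of Proposition \ref{prop:operator}:} Lemma \ref{lem:totree} gives the ``only if'' part. Conversely, take a splitting tree of depth at most $K$ with root $(\mu,w,\sigma)$, leaves in $T$ and at most $2N+1$ children per node. Attach to each leaf a minimizer in (\ref{defect}), and apply Lemma \ref{lem:tomech}. No type $s$ can get more than $w_s$, and agent $i$ gets $\ip{\mu^i}{w^i}$ on average. Since $\mu$ has full support, each type gets exactly $w_s$. So the strategies form an equilibrium, and its surplus is $\sigma$. $\blacksquare$

\section{Two new tools}\label{sec:tools}

\begin{define}[approximation]
An open mechanism $G$ with a strategy profile $S$ is a $\delta$-approximation of $(w,\sigma)$ if $u_s(a)\le w_s+\delta$ for every type $s$ and plan $a$, each agent $i$ has ex ante payoff at least $\ip{\mu^i}{w^i}-\delta$, and the expected surplus is within $\delta$ of $\sigma$.
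\end{define}

The first tool turns a long equilibrium into a short approximation. The second turns an approximation into an equilibrium. They are proved in Appendices \ref{app:shorten} and \ref{app:restore}.

\begin{prop}\label{prop:shorten}
Let $(w,\sigma)$ be the normalized profile of an equilibrium of an open mechanism, and let $\delta\in(0,1)$. Then $(w,\sigma)$ has a $\delta$-approximation of length at most $CN^{14}/\delta^3$. If the equilibrium implements $f$, the approximation can be chosen to select $f(\theta)$ with probability at least $1-\delta$.
\end{prop}

\begin{prop}\label{prop:restore}
Suppose that a normalized, incentive feasible profile $(w,\sigma)$ has a $\delta$-approximation of length $K$, and let $r\in(0,1)$. Then some open mechanism of length at most $K+n+2$ has an equilibrium in which every type $s$ gets at least $w_s$ and revenue is at least
\[
R(w,\sigma)-6n^2r-4n\delta/r.
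\]
\end{prop}

\section{Open mechanisms: revelation principle}\label{sec:principle}

The theorems of this section hold in every environment of Section \ref{sec:model}: finitely many independent types, private values in $[0,1]$, and unrestricted transfers.

\subsection{Payoffs}

\begin{theo}\label{theo:main}
Consider any equilibrium of any finite open mechanism, and any $\varepsilon\in(0,1)$. There is an open mechanism of length at most $CN^{23}/\varepsilon^6$, with at most $2N+1$ actions per history, that has a PBE in which every type is at least as well off and revenue is lower by at most $\varepsilon$.
\end{theo}

\noindent\textbf{Proof of Theorem \ref{theo:main}:} Lump-sum transfers do not affect the claim, so we may assume that the profile is normalized. Put $r=\varepsilon/(12n^2)$ and $\delta=\varepsilon^2/(96n^3)$, so that $6n^2r+4n\delta/r=\varepsilon$. Propositions \ref{prop:shorten} and \ref{prop:restore} give an equilibrium with the required payoffs, in a mechanism of length at most $CN^{14}/\delta^3+n+2\le CN^{23}/\varepsilon^6$. Normalize its profile, apply Proposition \ref{prop:operator} to bound the number of actions, and undo the normalization. Lemma \ref{lem:pbe} gives a PBE. $\blacksquare$

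\subsection{Optimal revenue}

\begin{theo}\label{theo:revenue}
For every $K$,
\[
\Rev_K=\max\bigl\{R(w,\sigma):w\in[0,1]^N,\ (\mu,w,\sigma)\in\gamma^K(T)\bigr\}.
\]
If $\varepsilon\in(0,1)$ and $K\ge CN^{23}/\varepsilon^6$, then $\Ro-\varepsilon\le\Rev_K\le\Ro$. Hence there is an algorithm that, given rational valuations, a rational prior and a rational $\varepsilon>0$, computes $\Ro$ to within $\varepsilon$.
\end{theo}

\noindent\textbf{Proof of Theorem \ref{theo:revenue}:} In an individually rational equilibrium, charge each agent a lump sum that brings her lowest type's payoff to zero. This weakly raises revenue and normalizes the profile. The formula now follows from Proposition \ref{prop:operator} and compactness, and the inequality from Theorem \ref{theo:main}.

The set $\gamma^K(T)$ is described by a first-order formula over the real numbers, which can be written down from the data. The truth of first-order sentences over the reals is decidable \cite{tarski}. So we can test whether $\Rev_K$ exceeds a given rational number, and locate it in $[0,n]$ by bisection. $\blacksquare$

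\subsection{Social choice functions}

For $\beta\in(0,1]$, say that types are \emph{$\beta$-separated} if, for any distinct types $s,s'$ of one agent, there are outcomes $x,x'$ with
\begin{equation}
[v_s(x)-v_s(x')]-[v_{s'}(x)-v_{s'}(x')]\ge\beta.\label{separated}
\end{equation}
This holds for some $\beta$ unless two valuations of one agent differ by a constant. The next result is proved in Appendix \ref{app:scf}.

\begin{theo}\label{theo:scf}
Suppose that types are $\beta$-separated, that an equilibrium of a finite open mechanism implements $f$, and that $\varepsilon\in(0,1)$. There is an open mechanism of length at most $CN^{32}/(\varepsilon\beta)^6$ with a PBE in which the outcome is $f(\theta)$ with ex ante probability at least $1-\varepsilon$, every type is at least as well off, and revenue is lower by at most $\varepsilon$.
\end{theo}

\section{Limits of open mechanisms}\label{sec:limits}

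\begin{theo}\label{theo:limits}
There are two-agent environments of each of the following kinds.
\begin{enumerate}
\item[(i)] Each agent has four types, and $\Ro<\Rs$.
\item[(ii)] For any given $m\ge3$: $N\le6m$, $\Ro=\Rs$, and $\Rev_{m-2}\le\Ro-1/(2100m^4)$.
\item[(iii)] $\Ro=\Rs$, and $\Rev_K<\Ro$ for every $K$.
\end{enumerate}
\end{theo}

The proof is in Appendix \ref{app:limits}. By (i), the traditional incentive constraints do not characterize open mechanisms, even in the limit. By (ii), any bound on length in terms of $N/\varepsilon$ must be at least of order $(N/\varepsilon)^{1/5}$. By (iii), no bound works for $\varepsilon=0$.

Part (iii) also shows that pure strategies lose revenue. Prune a pure equilibrium, skip the histories with one action, and merge consecutive chance moves. Each remaining move of an agent eliminates a type, so revenue is at most $\Rev_{2N+1}$.

\section{Conclusion}\label{sec:conclusion}

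With finitely many independent private-value types and unrestricted transfers, a designer who cannot hide moves may restrict attention to mechanisms of polynomial length, at a small cost in revenue and none in incentives. We have not optimized the exponents, and we do not claim that the algorithm of Theorem \ref{theo:revenue} runs in polynomial time. Proposition \ref{prop:restore} uses independence, private values and transfers, and we do not know whether any of them can be dropped.

\appendix

\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:pbe}--\ref{lem:tomech}}\label{app:simplified}

\noindent\textbf{Proof of Lemma \ref{lem:pbe}:} Pruning removes some deviations and leaves the payoffs from the others unchanged. Afterwards $\rho_j(h)>0$ for all $j$ and $h$, so Bayes' rule gives each agent's belief about the others at every history. If $\pi_s(h)>0$, then type $s$ reaches $h$ with positive probability, and her continuation there is optimal. At her histories with $\pi_s(h)=0$, redefine her strategy by backward induction. This changes no $\pi_s$, and hence no belief and no other type's payoffs. $\blacksquare$

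\medskip
\noindent\textbf{Proof of Lemma \ref{lem:totree}:} Weight the children of each history by their conditional probabilities. Let $p(h)$ be the posterior and $\sigma(h)$ the conditional expected surplus. It remains to define the payoff coordinates.

Fix an agent $i$ and number her types $1,\dots,|\Theta_i|$. Let $b_s(h)$ be the best continuation payoff of type $s$ at $h$. Then $|b_s(h)-b_{s'}(h)|\le1$. If $h$ does not belong to $i$, then $b_s(h)$ is the average of $b_s$ over the children of $h$. If $h$ belongs to $i$ and $h'$ is a child, then $b_s(h')\le b_s(h)$, with equality when $p_s(h')>0$.

Let $k(h)$ be the least type in the support of $p^i(h)$, and put $B(h)=b_{k(h)}(h)+k(h)$. Then $B\ge b_s$ for all $s$. When others move, $k$ is unchanged and $B$ is averaged. When $i$ moves, $B$ does not fall: either $k$ and $b_k$ are unchanged, or $k$ rises by at least $1$ and $b_k$ falls by at most $1$.

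Define $\hat w_s$ from the root down. At the root let $\hat w_s=b_s=w_s$. When $i$ moves, keep $\hat w_s$ fixed. At any other history $h$, write $\hat w_s(h)=(1-\tau)b_s(h)+\tau B(h)$ with the least possible $\tau\in[0,1]$, and use the same $\tau$ to define $\hat w_s$ at the children. By induction,
\[
b_s\le\hat w_s\le B,\qquad\text{and}\qquad\hat w_s=b_s\ \text{ wherever }p_s>0.
\]
So $\hat w^i$ is fixed when $i$ moves and is averaged otherwise. At a terminal history, $v_s(x)-\hat w_s\le t_i$, with equality on the support of $p^i$. Hence $g_i=0$ there, and clearly $g_0=0$.

The coordinates of $\hat w^i(h)$ differ by at most $N+1$. Subtract $\hat w_1(h)-w_1$ from all of them. This preserves the root, the splits and $g_i$, and puts the coordinates in $[-3N,3N]$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:tomech}:} At a split of kind $0$, chance chooses child $k$ with probability $\lambda_k$. At a split of kind $i$ at node $h$, type $s\in\Theta_i$ chooses the child $h_k$ with probability $\lambda_kp_s(h_k)/p_s(h)$, or with probability $\lambda_k$ if $p_s(h)=0$. Bayes' rule gives (a).

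At a leaf $\ell$ charge $t_i(\ell)=\max_{s\in\Theta_i}[v_s(x(\ell))-w_s(\ell)]$. Type $s$ then gets at most $w_s(\ell)$. Since $w_s$ is fixed when she moves and is averaged when others move, backward induction gives (b).

Given $\ell$, agent $i$'s expected payoff is $\ip{p^i(\ell)}{w^i(\ell)}-g_i$. Every split fixes $p^i$ or $w^i$, so $\ip{p^i}{w^i}$ is a martingale along the tree. So is $\sigma$. This gives (c). $\blacksquare$

\subsection{Proof of Proposition \ref{prop:shorten}}\label{app:shorten}

If the equilibrium implements $f$, add the term $\Pr_{\theta\sim p}[f(\theta)\ne x]$ to the sum in (\ref{defect}). In either case, Lemma \ref{lem:totree} gives a splitting tree with root $z_0=(\mu,w,\sigma)$ on whose leaves $\varphi=0$.

Omit one coordinate of each $p^i$. This changes $\ell_1$ distances by a factor of at most $2$, and makes $D$ a polytope in $\mathbb R^d$, $d\le2N$, that contains a cube $Q$ of side $1/N$. The $\ell_1$ diameter of $D$ is at most $CN^2$, and its squared Euclidean diameter is at most $CN^3$. The function $\varphi$ is semi-algebraic, is $CN$-Lipschitz in $\ell_1$, and takes values in $[0,M]$ with $M=CN^2$.

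\medskip
\noindent\emph{Step 1: a fee per move.} For $c>0$ define
\[
V(z)=\inf\E\bigl[\varphi(\text{leaf})+c\cdot\text{depth}(\text{leaf})\bigr],
\]
where the infimum is over splitting trees with root $z$. For $j=0,\dots,n$, let $V_j(z)$ be the infimum of $\sum_k\lambda_kV(z_k)$ over splits of $z$ of kind $j$. Then
\begin{equation}
0\le V\le\varphi,\qquad V_j\le V\le V_j+c.\label{fee}
\end{equation}
The last inequality holds because any split can be placed in front of nearly optimal trees for its parts. Also $V_j$ satisfies Jensen's inequality at every split of kind $j$, because two successive splits of kind $j$ combine into one.

For a fixed finite tree with fixed kinds, the infimum over its states and weights is a semi-algebraic function of $z$. So $V$ and $V_j$ are countable infima of semi-algebraic functions, and are Borel measurable.

\medskip
\noindent\emph{Step 2: smoothing.} Fix a twice continuously differentiable density on $\mathbb R$ supported in $[0,1]$. Let $\psi$ be the product of $d$ copies of it, rescaled to be supported in $Q$. Every second partial derivative of $\psi$ has $L^1$ norm at most $CN^2$. For $\eta\in(0,1)$ and a random vector $\xi$ with density $\psi$, put
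\[
\overline V(z)=\E\,V\bigl((1-\eta)z+\eta\xi\bigr),\qquad z\in D,
\]
and define $\overline V_j$ in the same way. For each $\xi\in Q$, the map $z\mapsto(1-\eta)z+\eta\xi$ sends $D$ into $D$ and preserves splits of each kind. Hence $\overline V_j$ satisfies Jensen's inequality at splits of kind $j$. Moreover,
\[
(\overline V-\overline V_j)(z)=\int_D(V-V_j)(y)\,\eta^{-d}\,\psi\Bigl(\frac{y-(1-\eta)z}{\eta}\Bigr)dy.
\]
By (\ref{fee}), the right side has second partial derivatives bounded by $CcN^2/\eta^2$. Its Hessian therefore has operator norm at most $A=CcN^3/\eta^2$, and $\overline V-\overline V_j+A\|z-z_0\|_2^2$ is convex. Adding $\overline V_j$, we find that the single function
\[
\Psi(z)=\overline V(z)+A\|z-z_0\|_2^2
\]
satisfies Jensen's inequality at splits of every kind.

\medskip
\noindent\emph{Step 3: a short tree.} At each leaf $z$ of the original tree we have $\varphi(z)=0$. By $V\le\varphi$ and the Lipschitz bound, $\overline V(z)\le CN^3\eta$. Applying Jensen's inequality down that tree gives
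\[
\overline V(z_0)=\Psi(z_0)\le\E\,\Psi(\text{leaf})\le CN^3\eta+CcN^6/\eta^2.
\]
Take $\eta=\delta/N^3$ and $c=\delta^3/N^{12}$, so that $\overline V(z_0)\le C\delta$. Then some $z'=(1-\eta)z_0+\eta\xi$ with $\xi\in Q$ has $V(z')\le C\delta$, and $\|z'-z_0\|_1\le C\delta/N$. Take a tree with root $z'$ for which $\E[\varphi+c\cdot\text{depth}]\le C\delta$, and cut it at depth $K=\lceil M/c\rceil\le CN^{14}/\delta^3$. A path that is cut had paid fees of at least $M$, and now ends with defect at most $M$. So the cut tree has $\E\varphi\le C\delta$.

\medskip
\noindent\emph{Step 4: a short mechanism.} Attach a minimizing outcome to each leaf and apply Lemma \ref{lem:tomech}, with root $z'=(p',w',\sigma')$. Now draw the types from $\mu$ instead of $p'$. The two product distributions are within $C\delta/N$ in $\ell_1$, and all payoffs and the surplus are bounded by $CN$. So the payoff from every plan, the ex ante payoffs, the surplus and the probability of $f(\theta)$ each change by at most $C\delta$. Also $w'_s$, $\sigma'$ and $\ip{p'^i}{w'^i}$ are within $C\delta$ of $w_s$, $\sigma$ and $\ip{\mu^i}{w^i}$. We have a $C\delta$-approximation which, if $f$ is given, selects $f(\theta)$ with probability at least $1-C\delta$. Replacing $\delta$ by $\delta/C$ completes the proof. $\blacksquare$

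\subsection{Proof of Proposition \ref{prop:restore}}\label{app:restore}

Let $(G,S)$ be the approximation. Pruning preserves its properties, so assume that every terminal history has positive probability. Below, $\rho_i$, $\rho_{-i}$ and $u_s$ refer to $(G,S)$.

Take a direct mechanism with profile $(w,\sigma)$. Agent $i$'s \emph{menu} has one item for each of her types: that type's interim lottery over $\mathcal X$, at a price equal to her interim payment. By incentive compatibility, the best item gives type $s$ exactly $w_s$. All prices lie in $[-1,1]$.

\medskip
\noindent\emph{Step 1: the mechanism.} Agents $1,\dots,n$ are asked in turn to stop or pass. The first who stops buys an item from her menu, its lottery is carried out, and the game ends. If all pass, $G$ is played. Surcharges are added below.

We construct strategies under which each agent $i$, averaged over her types, stops with probability $r$ and, given that she passes, has the function $\rho_i$ in $G$. By (\ref{payoff}), the payoff from plan $a$ in $G$, before surcharges, is then still $u_s(a)$. Moreover,
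\begin{equation}
\begin{array}{c}
G\text{ is reached with probability }(1-r)^n\text{, and its terminal}\\
\text{histories then have the same distribution as under }S.
\end{array}\label{same}
\end{equation}

\noindent\emph{Step 2: strategies and prices.} We treat the agents in the order $n,\dots,1$. A type who stops buys her own item. Suppose that agent $i$ is asked and passes. Then $G$ is reached with probability $q=(1-r)^{n-i}$. Let $e_s\in[0,1-q]$ be the contribution to type $s$'s expected value from the event that a later agent stops. It is determined by the strategies already constructed. So stopping is worth $w_s$, and passing with plan $a$ is worth $qu_s(a)+e_s$.

For $\nu\in\Delta(\Theta_i)$, let $W(\nu)$ be the value of the following program in variables $\alpha\ge0$, where $s$ ranges over $\Theta_i$:
\begin{align*}
\text{maximize}\quad&\sum_s\alpha(s,\text{stop})\,w_s+\sum_{s,a}\alpha(s,a)\,[qu_s(a)+e_s]\\
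\text{subject to}\quad&\alpha(s,\text{stop})+\sum_a\alpha(s,a)=\nu_s\quad\text{for all }s,\\
&\sum_s\alpha(s,\text{stop})=r,\\
&\sum_{s,a}\alpha(s,a)\chi_a(\ell)=(1-r)\rho_i(\ell)\quad\text{for all }\ell.
\end{align*}
For $\nu=\mu^i$ it is feasible: every type stops with probability $r$ and otherwise follows $S$. Let $\alpha$ be optimal for $\mu^i$, and let $U_s$, $y_0$ and $y(\ell)$ be optimal multipliers for the three groups of constraints. By linear programming duality,
\begin{equation}
U_s\ge w_s-y_0,\qquad U_s\ge qu_s(a)+e_s-\sum_\ell\chi_a(\ell)y(\ell),\label{dual}
\end{equation}
with equality where the corresponding entry of $\alpha$ is positive. Put $Y=ry_0+(1-r)\sum_\ell\rho_i(\ell)y(\ell)$. Whenever the program for $\nu$ is feasible,
\begin{equation}
W(\nu)\le\ip{\nu}{U}+Y,\qquad\text{with equality for }\nu=\mu^i.\label{weak}
\end{equation}

Let type $s$ use the lottery $\alpha(s,\cdot)/\mu_s$. Agent $i$ pays a surcharge of $y_0$ if she stops, and of $y(\ell)/(q\rho_{-i}(\ell))$ at the terminal history $\ell$ of $G$. She receives $Y$ whenever she is asked.

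The constraints give the averaged behavior announced in Step 1. Hence the expected surcharge on plan $a$ is $\sum_\ell\chi_a(\ell)y(\ell)$, and (\ref{dual}) says that every type uses only optimal choices. We have an equilibrium. A type $s$ who is asked gets $U_s+Y$. The surcharges, net of the refund $Y$, have expectation zero.

\medskip
\noindent\emph{Step 3: no type loses much.} Put $c_s=qw_s+e_s$ and $\kappa=\delta+nr^2$. Since $w_s\in[0,1]$, we have $|c_s-w_s|\le1-q\le nr$. Define
\[
L_i=q\sum_{s,a}\alpha(s,a)\,[w_s+\delta-u_s(a)]\ge0.
\]
Only mass $r$ stops, so
\begin{equation}
W(\mu^i)\le\ip{\mu^i}{c}+\kappa-L_i.\label{upper}
\end{equation}
Next take any $\nu'\in\Delta(\Theta_i)$ and put $\nu=(1-r)\mu^i+r\nu'$. A feasible point for $\nu$ lets the part $(1-r)\mu^i$ follow $S$ and the part $r\nu'$ stop. Since $S$ gives agent $i$ at least $\ip{\mu^i}{w^i}-\delta$,
\begin{equation}
W(\nu)\ge\ip{\nu}{c}-\kappa.\label{lower}
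\end{equation}
Taking $\nu'=\mu^i$, we note for later use that
\begin{equation}
L_i\le2\kappa.\label{regret}
\end{equation}
Let $d_s=U_s+Y-c_s$. By (\ref{weak}) and (\ref{upper}), $\ip{\mu^i}{d}\le\kappa$. By (\ref{weak}) and (\ref{lower}), with $\nu'$ the point mass on $s$,
\[
(1-r)\ip{\mu^i}{d}+rd_s\ge-\kappa.
\]
Hence $d_s\ge-2\kappa/r$, and $U_s+Y\ge w_s-2\delta/r-3nr$ for every $s$. Agent $i$ is asked with probability at least $1-nr$, and otherwise gets a non-negative payoff. So each type gets at least $w_s-2\delta/r-4nr$. Give every agent the lump sum $2\delta/r+4nr$.

\medskip
\noindent\emph{Step 4: revenue.} The revenue of $(G,S)$ is its surplus minus the agents' payoffs, and is therefore at least $R(w,\sigma)-(n+1)\delta$. By (\ref{same}) and $R(w,\sigma)\le n$, the original payments of $G$ now contribute at least $R(w,\sigma)-n^2r-(n+1)\delta$. The menus contribute at least $-nr$, and the lump sums cost $2n\delta/r+4n^2r$. The total loss is at most $6n^2r+4n\delta/r$. $\blacksquare$

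\subsection{Proof of Theorem \ref{theo:scf}}\label{app:scf}

Assume that the profile $(w,\sigma)$ is normalized and that some agent has two types; otherwise a constant mechanism suffices. Put
\[
\tau=\frac{\varepsilon}{8N},\qquad r=\frac{\varepsilon\beta}{100N^3},\qquad\delta=r^2.
\]
Take the $\delta$-approximation of Proposition \ref{prop:shorten}, and extend it as follows. At the end, each agent announces a type, and the strategies prescribe the truth. Then, with probability $1-\tau$, the original outcome and payments are carried out. With probability $\tau$, chance draws uniformly a pair $\{s,s'\}$ from all pairs of distinct types of a common agent, and \emph{tests} that agent.

The test uses the outcomes $x,x'$ in (\ref{separated}). Let $P$ be the average of $v_s(x)-v_s(x')$ and $v_{s'}(x)-v_{s'}(x')$. Outcome $x$ costs $\max\{P,0\}$ and outcome $x'$ costs $\max\{-P,0\}$. The agent buys the one that her announced type prefers, with ties broken by a fixed rule. The others pay nothing.

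The truth is optimal in every test, and gives a payoff in $[0,1]$. A lie loses at least $\beta/2$ in the test for the true and the announced type. The others announce their true types whatever agent $i$ does. So the truthful expected payoff $w^*_s$ from the tests does not depend on her plan. Put $\tilde w=(1-\tau)w+\tau w^*$. There are at most $N^2/2$ pairs, so in the extended mechanism
\begin{equation}
u_s(a)\le\tilde w_s+\delta-\frac{\tau\beta}{N^2}\Pr[\text{plan }a\text{ announces a type other than }s].\label{lie}
\end{equation}
The same extension of the original equilibrium is an equilibrium. Its profile $(\tilde w,\tilde\sigma)$ is normalized, with $\tilde w\ge w-\tau$ and $R(\tilde w,\tilde\sigma)\ge R(w,\sigma)-n\tau$. The extended approximation is a $\delta$-approximation of this profile.

Apply the construction of Appendix \ref{app:restore}, and give each agent a further $\tau$. Every type gets at least $w_s$, and revenue falls by at most $10N^2r+2n\tau<\varepsilon$. By (\ref{regret}) and (\ref{lie}), the probability that everyone passes and agent $i$ lies is at most $2\kappa N^2/(\tau\beta)$, where $\kappa\le2Nr^2$. By (\ref{same}), given that everyone passes, the outcome differs from $f$ of the announced types with probability at most $\delta+\tau$. Therefore
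\[
\Pr[x\ne f(\theta)]\le nr+\delta+\tau+\frac{4N^4r^2}{\tau\beta}<\varepsilon.
\]
The length is at most $CN^{14}/r^6\le CN^{32}/(\varepsilon\beta)^6$, and Lemma \ref{lem:pbe} gives a PBE. $\blacksquare$

\subsection{Proof of Theorem \ref{theo:limits}}\label{app:limits}

All three examples come from one construction. There are two agents, and $j$ denotes the agent other than $i$. A \emph{secrecy system} consists of finite sets $O_1,O_2$ of \emph{ordinary types}, full-support distributions $\nu^i$ on $O_i$, and finitely many \emph{constraints}, at least one for each agent. A constraint for agent $i$ is a triple $(s,s',\lambda)$ with distinct $s,s'\in O_i$, $\lambda\in[-1,1]^{O_j}$ and $\ip{\lambda}{\nu^j}=0$. Beliefs $(p^1,p^2)$ \emph{respect} it if
\[
p_sp_{s'}>0\ \Longrightarrow\ \ip{\lambda}{p^j}=0.
\]
A \emph{schedule} is a finite tree of belief pairs with root $(\nu^1,\nu^2)$, in which each node is an average of its children, each split changes at most one of the two beliefs, and every node respects all constraints. Its \emph{residual} is the probability of the leaves at which some belief is not a point mass.

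We build an environment whose values lie in $[0,4]$; dividing by $4$ returns it to the model. For each constraint $(s,s',\lambda)$ of agent $i$, add to her types two \emph{watchers}, $z_+$ and $z_-$. Extend every $\lambda$ by zero to the watchers. The prior $\mu^i$ is the equal mixture of $\nu^i$ and the uniform distribution on $i$'s watchers. Let $\mathcal X=\Theta_1\times\Theta_2$. Put $P_k=2$ if type $k$ is ordinary and $P_k=4$ if she is a watcher. Type $k\in\Theta_i$ values $x$ at $P_k$ if $x_i=k$. In addition,
\[
v_{z_\pm}(x)=2\pm\lambda_{x_j}\ \text{ if }x_i=s,\qquad v_{z_\pm}(x)=2\ \text{ if }x_i=s'.
\]
All other values are zero.

The direct mechanism that selects $x=\theta$ and charges $P_{\theta_i}$ gives every type zero. It is incentive compatible because $\ip{\lambda}{\mu^j}=0$. It extracts the maximal surplus, so $\Rs=\E[P_{\theta_1}+P_{\theta_2}]$. Let $\underline\mu=\min_k\mu_k$.

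\begin{lemma}\label{lem:secrecy}
(a) If there are schedules with arbitrarily small residual, then $\Ro=\Rs$.

(b) Suppose that an individually rational equilibrium of an open mechanism has revenue at least $\Rs-\varepsilon$, where $\varepsilon\ge0$. Then $\Pr[x\ne\theta]\le\varepsilon$. Moreover, for every constraint $(s,s',\lambda)$ of agent $i$ and every set $H$ of histories none of which precedes another,
\begin{equation}
\sum_{h\in H}\rho_0(h)\min\{\pi_s(h),\pi_{s'}(h)\}\,\Bigl|\sum_{k\in O_j}\mu_k\pi_k(h)\lambda_k\Bigr|\le8\varepsilon/\underline\mu.\label{leak}
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:secrecy}:} (a) Take a schedule with residual $\delta$. Each agent in turn announces either that she is ordinary or which watcher she is. If one of them is a watcher, the other then announces her type. Otherwise they follow the schedule, with strategies as in Lemma \ref{lem:tomech}. Every posterior respects the constraints. At a leaf where both types are known, use the outcome and payments of the direct mechanism. At any other leaf, choose any outcome and charge each agent $6$.

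No leaf gives an ordinary type more than zero. For a watcher $z=z_\pm$, define
\[
F=\begin{cases}\pm\ip{\lambda}{p^j}&\text{if }p_s>0,\\0&\text{if }p_s=0<p_{s'}+p_z,\\-2&\text{otherwise.}\end{cases}
\]
At each leaf, $F$ is at least her payoff. It is averaged when $j$ moves. It does not rise when $i$ moves, because $F\ge-2$, and because $\ip{\lambda}{p^j}=0$ whenever $p_s$ and $p_{s'}+p_z$ are both positive. At the root $F=0$, so she cannot get more than zero.

Each agent's ex ante payoff is at least $-6\delta$, and the surplus is within $8\delta$ of its maximum. After rescaling, this is a $2\delta$-approximation of the profile of the direct mechanism. Apply Proposition \ref{prop:restore}, and let first $\delta$ and then $r$ tend to zero.

(b) The shortfall in revenue is the lost surplus plus $\ip{\mu}{w}$, and an outcome other than $\theta$ loses surplus at least $1$. Hence $\Pr[x\ne\theta]\le\varepsilon$, and $w_k\le\varepsilon/\underline\mu$ for all $k$.

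Write $\underline\pi=\min\{\pi_s,\pi_{s'}\}$, and let $\Lambda$ be the sum in (\ref{leak}) without the absolute values. Consider two deviations. In the first, $z_+$ imitates $s'$, and on reaching $h\in H$ switches to imitating $s$ with probability $\underline\pi(h)/\pi_{s'}(h)$. In the second, $z_-$ imitates $s$, and on reaching $h\in H$ switches to $s'$ with probability $\underline\pi(h)/\pi_s(h)$.

The switches cancel. That is, the two joint distributions of the finally imitated type, $\theta_j$ and the terminal history have the same sum as those of the true types $s$ and $s'$. So the two deviations together pay what $s$ and $s'$ pay, which is at most $4$ by individual rationality. Also, the two probabilities that the outcome differs from the pair formed by the finally imitated type and $\theta_j$ sum to at most $2\varepsilon/\underline\mu$.

Without such errors, each deviation would have expected value $2+\Lambda$; for $z_-$ this uses $\ip{\lambda}{\mu^j}=0$. An error costs at most $3$. Therefore
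\[
2\Lambda-6\varepsilon/\underline\mu\le w_{z_+}+w_{z_-}\le2\varepsilon/\underline\mu.
\]
So $\Lambda\le4\varepsilon/\underline\mu$. Exchanging the two watchers gives $-\Lambda\le4\varepsilon/\underline\mu$. Apply these bounds separately to the histories in $H$ with positive and with negative terms. $\blacksquare$

\medskip
\noindent\textbf{Proof of parts (i) and (ii):} Let each $O_i$ be a copy of $\{1,\dots,m\}$, with $\nu^i$ uniform, and let $\mathbf 1_k$ denote a unit vector. For (i), let $m=2$ and give each agent the constraint $(1,2,\mathbf 1_1-\mathbf 1_2)$. For (ii), the constraints are
\begin{align*}
\text{agent 1:}&\quad(k,\,k+1,\,\mathbf 1_k-\mathbf 1_{k+1}),&&1\le k\le m-1,\\
\text{agent 2:}&\quad(k,\,k+1,\,\mathbf 1_{k+1}-\mathbf 1_{k+2}),&&1\le k\le m-2.
\end{align*}
In (ii) we have $N\le6m$, and the following schedule has residual zero. For $k=1,2,\dots$, first agent 1 and then agent 2 says whether her type is $k$; after a ``yes'', the other announces her type. So $\Ro=\Rs$ in (ii).

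In either environment, consider an equilibrium as in Lemma \ref{lem:secrecy}(b). In (ii), assume that the length is at most $m-2$. Write $\pi^i_k$ for the function $\pi$ of agent $i$'s ordinary type $k$. Given $\theta=(m,m)$, a history has probability $\rho_0\pi^1_m\pi^2_m$. Call it \emph{exposed} if, for some constraint, its term in (\ref{leak}) is at least $\rho_0\pi^1_m\pi^2_m/(8m^2)$. There are fewer than $2m$ constraints, and $\underline\mu\ge1/(4m)$. Applying (\ref{leak}) to the first exposed histories gives
\begin{equation}
\Pr[\text{some history on the path is exposed}\mid\theta=(m,m)]\le512m^4\varepsilon.\label{exposed}
\end{equation}

Let $F_i(h)$ be the largest $k<m$ with $|\pi^i_k-\pi^i_{k+1}|>\pi^i_m/(2m)$ at $h$, or $0$ if there is none. Then $\pi^i_k\ge\pi^i_m/2$ for all $k>F_i$. Both $F_1$ and $F_2$ start at zero, and $F_i$ changes only when $i$ moves. Recall that each ordinary type has prior probability $1/(2m)$.

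In (i), a history with $F_1\ne F_2$ is exposed. So $F_1=F_2=0$ along any path with no exposed history. In (ii), a history with $F_2>F_1$ is exposed by agent 1's constraint $k=F_2$. One with $F_1>F_2+1$ is exposed by agent 2's constraint $k=F_1-1$. So along a path with no exposed history, $F_2\le F_1\le F_2+1$, and $F_1$ rises by at most $1$ per move.

In both cases such a path ends with $F_1<m-1$, and hence with $\pi^1_{m-1}\ge\pi^1_m/2$. Given any pair of ordinary types, $x\ne\theta$ has probability at most $4m^2\varepsilon$. With (\ref{exposed}), this gives
\[
4m^2\varepsilon\ge\Pr[x=(m,m)\mid\theta=(m-1,m)]\ge\tfrac12\bigl(1-4m^2\varepsilon-512m^4\varepsilon\bigr).
\]
Thus $\varepsilon\ge1/(524m^4)$. Dividing all values by $4$ proves (i) and (ii). $\blacksquare$

\medskip
\noindent\textbf{Proof of part (iii):} We use a four-point configuration of the kind in \cite{ah86,tartar}. With indices modulo $4$, let
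\[
Q_1=(\tfrac25,\tfrac25),\quad Q_2=(\tfrac35,\tfrac25),\quad Q_3=(\tfrac35,\tfrac35),\quad Q_4=(\tfrac25,\tfrac35),\qquad A_k=2Q_k-Q_{k+1}.
\]
The points $A_k=(A_k^1,A_k^2)$ are $\frac15(1,2)$, $\frac15(3,1)$, $\frac15(4,3)$ and $\frac15(2,4)$. No two of them lie on a horizontal or vertical line.

An ordinary type is a pair $(b,\omega)$ of a bit $b\in\{0,1\}$ and four signs $\omega\in\{-1,1\}^4$. Put $a^i_k(1)=A^i_k$ and $a^i_k(0)=1-A^i_k$. Let $\mathcal L^i$ be the linear space of vectors of the form
\[
p^i(b,\omega)=y(b)+\sum_{k=1}^4\om_k\,u^i_k\,a^i_k(b),\qquad y\in\mathbb R^2,\ u^i\in\mathbb R^4.
\]
Impose the following requirements. Each is a finite list of constraints, with the vectors $\lambda$ spanning an orthogonal complement.
\begin{enumerate}
\item[(A)] If the support of $p^1$ contains two types with opposite sign vectors, then $p^2\in\mathcal L^2$.
\item[(B$_k$)] If the support of $p^2$ contains two types whose $k$-th signs differ, then $p^1\in\mathcal L^1$ and $u^1_k=0$.
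\end{enumerate}
The \emph{position} of a belief pair is the pair of probabilities that the two bits equal $1$. Under $(\nu^1,\nu^2)$, let the position be $Q_1$, and let the signs be uniform and independent of the bits.

From $Q_k$, one agent can split the position equally into $A_k$ and $Q_{k+1}$, keeping the signs uniform. At $A_k$, agent 2 announces her $k$-th sign, which keeps $p^2$ in $\mathcal L^2$ and lifts (B$_k$). Agent 1 then announces her $k$-th sign, which keeps $p^1$ in $\mathcal L^1$ with only $u^1_k\ne0$, and lifts (A). Then agent 2 announces her type, and finally agent 1 does. Stopping after $t$ splits of the position gives a schedule with residual $2^{-t}$. So $\Ro=\Rs$.

Suppose that $\Rev_K=\Rs$ for some $K$. By Theorem \ref{theo:revenue}, some equilibrium attains this revenue. By Lemma \ref{lem:secrecy}(b) with $\varepsilon=0$, its posteriors, conditional on both types being ordinary, form a schedule with residual zero. Stop each path at the first node where the support of $p^1$ contains no two opposite sign vectors. Agent 1 has just moved there, so (A) at the preceding node gives $p^2\in\mathcal L^2$.

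If a belief $p^i\in\mathcal L^i$ determines the $k$-th sign, then it vanishes whenever $\omega_k$ has the other value. This forces $u^i_l=0$ for $l\ne k$ and $y=|u^i_k|a^i_k$. Hence the other signs are uniform, and the bit equals $1$ with probability $A^i_k$.

At a stopping node, therefore, at most one sign of agent 2 is determined. By the requirements (B$_l$), we have $p^1\in\mathcal L^1$, and $u^1_l=0$ for every undetermined sign $l$. If $u^1=0$, then $p^1$ would have opposite sign vectors in its support. So exactly one sign $k$ of agent 2 is determined. Under $p^1$ the other three signs are uniform given $(b,\omega_k)$, so the absence of opposite vectors means that agent 1's $k$-th sign is determined too. The position is thus $A_k$.

We have obtained a finite tree of horizontal and vertical splits from $Q_1$ whose leaves lie in $\{A_1,\dots,A_4\}$. If all children of a node lie in this set, they share a coordinate, so they coincide and equal the node. By backward induction $Q_1$ lies in the set, which is false. $\blacksquare$

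\end{document}
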